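\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\MUS}{\mathit{MUSes}}
\newcommand{\unfree}{\mathit{unfree}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DS}{\mathbf{S}}
\newcommand{\DU}{\mathbf{U}}

\begin{document}
\title{On the Cost of Measuring Conflicts:\\ Conditional Lower Bounds for All Rational Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inconsistency measure should behave rationally and be feasible to compute. In this paper, we study when these two demands are compatible. We call a measure \emph{rational} if it satisfies Consistency, Monotony, Free Formula Independence, MinInc and Independent Decomposability. We consider bases of $n$ formulae, each a conjunction of clauses or constraints, and we put $\theta=(3-\sqrt5)/2\approx0.382$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, \emph{no} rational measure on Horn bases can be computed in polynomial time, or even approximated within $n^{\theta-\varepsilon}$. Assuming that NP has no circuits of quasi-polynomial size, we obtain a dichotomy for all finite constraint languages over finite domains. Either minimal conflicts have bounded size, and counting them gives a rational polynomial-time measure, or no rational measure can be approximated within $n^{\theta-\varepsilon}$ in quasi-polynomial time. Under the same assumption, the exponent is optimal for Krom bases: we introduce a rational measure that can be approximated on them within $O(n^\theta\log n)$ in quasi-polynomial time.
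\end{abstract}

\section{Introduction}\label{sec:intro}

A knowledge base (KB) assembled from several sources is seldom consistent, and an inconsistency measure is meant to say how serious its conflicts are. Since many definitions are conceivable, measures are judged by postulates. \citet{HK10} consider Consistency, Monotony, Free Formula Independence and MinInc. \citet{JMRSS14} add Independent Decomposability, which asks that the values of unrelated parts of a KB add up. They show that their distribution index is the least measure with these five properties. We call every measure with the five properties \emph{rational}.

The cost of computing measures has mostly been studied one measure at a time. The algorithms of \citet{JMRSS14} start from the list of minimal unsatisfiable subsets (MUSes), which may be exponentially long. \citet{TW19} locate many measures in or beyond the polynomial hierarchy, and begin a study of fragments of propositional logic. Such hardness results leave room for a better definition. Indeed, for databases with denial constraints and a different list of postulates, \citet{LKTIKR21} replace an intractable measure by a tractable one that keeps the postulates.

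In this paper, we ask whether \emph{any} rational measure is tractable. The question is of interest in fragments where consistency is easy to test. We allow a formula to be a conjunction of clauses, as when it records the whole contribution of one source. Consider
\[
K=\{\,p\wedge(q\to r),\ \ (p\to q)\wedge\neg r,\ \ p\to r\,\}.
\]
The last formula takes part in a refutation of $K$, yet it belongs to no MUS, so a rational measure must ignore it. However, the postulates do not force the value to rise whenever a new MUS appears. They also allow the value to depend on syntax, even on the names of atoms. A lower bound for all rational measures has to cope with both freedoms.

Let $n$ be the number of formulae, and let
\[
\theta=\frac{3-\sqrt5}{2}=0.3819\ldots
\]
be the smaller root of $\theta^2-3\theta+1=0$. We prove the following results.
\begin{itemize}
\item Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no rational measure on Horn bases can be approximated in polynomial time within $O(n^\beta)$, for any $\beta<\theta$ (Theorem~\ref{thm:horn}). Approximation within a constant remains hard with two clauses per formula, whereas one clause per formula admits a tractable rational measure.
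\item Suppose that NP has no circuits of quasi-polynomial size. Then a finite constraint language over a finite domain admits a polynomial-time rational measure exactly when its MUSes have bounded size. For every other language, the same inapproximability holds even in quasi-polynomial time (Theorem~\ref{thm:dich}).
\item A new rational measure can be approximated on Krom bases within $O(n^\theta\log n)$ in quasi-polynomial time (Theorem~\ref{thm:upper}). So, under the preceding assumption, $\theta$ is the exact exponent for that fragment and that time bound.
\end{itemize}
Some complexity assumption is needed, because the size of a smallest repair is a rational measure, and it is tractable if $\mathrm P=\mathrm{NP}$.

Sections~\ref{sec:prelim} and~\ref{sec:measures} fix the notation and the postulates. Section~\ref{sec:horn} proves the lower bound for Horn bases, and Section~\ref{sec:dich} derives the dichotomy. Section~\ref{sec:new} introduces the new measure, and Section~\ref{sec:comp} gives its approximation algorithm. Section~\ref{sec:concl} lists the questions left open.

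\section{Preliminaries}\label{sec:prelim}

A KB, or \emph{base}, is a finite set $K$ of formulae, and $|K|$ is the number of its formulae. A \emph{Horn formula} is a conjunction of clauses with at most one positive literal. A \emph{Krom formula} is a conjunction of clauses with one or two literals. Horn and Krom bases consist of such formulae.

The positive literal of a Horn clause is its \emph{head}, and the negated atoms form its \emph{body}. A clause without a head is \emph{negative}. A Horn base \emph{derives} an atom if forward chaining on its clauses produces that atom. The base is inconsistent iff it derives the whole body of one of its negative clauses.

\begin{definition}[MUS]
A MUS of $K$ is an inclusion-minimal inconsistent subset of $K$. We write $\MUS(K)$ for the set of MUSes and $\unfree(K)$ for their union. The other formulae of $K$ are free.
\end{definition}

A \emph{hitting set} of $K$ is a set $H\subseteq K$ that meets every MUS, or equivalently such that $K\setminus H$ is consistent. We write $\tau(K)$ for the least size of a hitting set, $\gamma(K)$ for the largest size of an inclusion-minimal hitting set, and $\nu(K)$ for the largest number of pairwise disjoint MUSes.

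\begin{definition}[\citealp{JMRSS14}]
The MUS-graph of $K$ has the MUSes as vertices, two of them being adjacent when they intersect. The MUS-decomposition of $K$ has one part for each connected component of this graph, namely the union of the MUSes in that component.
\end{definition}

Running times are measured in the total length $z$ of the input, and \emph{quasi-polynomial} means $2^{(\log z)^{O(1)}}$. Circuits have fan-in two. A circuit is \emph{monotone} if it uses only $\wedge$, $\vee$ and constants. We identify a set with its characteristic vector.

\section{Inconsistency Measures}\label{sec:measures}

A \emph{fragment} is a set of formulae. A measure on a fragment assigns a nonnegative real number to each base drawn from it.

\begin{definition}[Rational measure]
A measure $I$ is rational if the following hold for the bases of its fragment.
\begin{itemize}
\item[(1)] Consistency: $I(K)=0$ iff $K$ is consistent.
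\item[(2)] Monotony: $K\subseteq K'$ implies $I(K)\le I(K')$.
\item[(3)] Free Formula Independence: $I(K\setminus\{\alpha\})=I(K)$ when $\alpha$ is free in $K$.
\item[(4)] MinInc: $I(M)=1$ when $M$ is minimally inconsistent.
\item[(5)] Independent Decomposability: $I(\bigcup_iK_i)=\sum_iI(K_i)$ when $\MUS(\bigcup_iK_i)$ is the disjoint union of the sets $\MUS(K_i)$ and the sets $\unfree(K_i)$ are pairwise disjoint.
\end{itemize}
\end{definition}

Examples are $I_{MI}(K)=|\MUS(K)|$, the distribution index, $\tau$ and $\nu$. The next lemma follows at once from (3), (4) and (5).

\begin{lemma}\label{lem:add}
Let $I$ be rational, and let $K_1,\dots,K_q$ be disjoint subsets of $K$ such that every MUS of $K$ lies in one of them. Then $I(K)=\sum_iI(K_i)$. In particular, if the MUSes of $K$ are pairwise disjoint, then $I(K)$ is their number.
\end{lemma}

\begin{definition}
An algorithm approximates $I$ within $f(n)$ if, on input $K$, it outputs in binary a number $J(K)$ with $I(K)\le J(K)\le f(|K|)\,I(K)$.
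\end{definition}

\begin{example}
Suppose that consistency can be tested in polynomial time. The measure that equals $1$ on inconsistent bases and $0$ on the others is tractable and satisfies all postulates but (5). Next, fix the lexicographic order on formulae, scan $K$ in this order, and discard each formula that is inconsistent with those kept so far. The number of discarded formulae is tractable and satisfies all postulates but (2).
\end{example}

Unbounded MUSes do not by themselves exclude a tractable rational measure when conjunctions are forbidden.

\begin{proposition}\label{prop:single}
On bases whose formulae are single Horn clauses, there is a rational measure computable in polynomial time.
\end{proposition}

\begin{proof}
Count the negative clauses in $\unfree(K)$. Every MUS contains exactly one negative clause, which gives (1) and (4). Postulates (2), (3) and (5) follow from the definition of $\unfree$. A negative clause is unfree iff $K$ derives its body, and this is tested by forward chaining.
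\end{proof}

\section{Hardness of Rational Measures on Horn Bases}\label{sec:horn}

In this section, we prove the main lower bound.

\begin{theorem}\label{thm:horn}
Let $0\le\beta<\theta$. If some rational measure on Horn bases can be approximated within $O(n^\beta)$ in polynomial time, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

The proof builds bases, called pieces, in which a SAT instance controls whether there is a small hitting set. A piece with such a hitting set can be hidden in a base that seems to have only a few disjoint MUSes. This bounds the value of pieces from above. On the other hand, many independent smaller pieces can be hidden in a union of pieces by adding formulae that seem to be free. Repeating this step bounds the value from below. The two bounds clash when $\beta<\theta$.

\subsection{Layered Bases and Indistinguishable Instances}

Let $N$ be a large power of two. An \emph{instance} is a 3-CNF on $N$ variables, coded by the $O(N^3)$ bits that say which clauses it contains. In this section, ``polynomial'' and ``polylogarithmic'' refer to $N$.

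A \emph{pool} is a finite set of atoms divided into numbered layers. A \emph{layered clause} is a Horn clause over the pool with at most three literals whose head, if any, lies in a higher layer than its body. A \emph{layered formula} is a nonempty set of layered clauses, read as a conjunction in a fixed order. We prove the following stronger form of Theorem~\ref{thm:horn}, which is used again in Section~\ref{sec:dich}.

\begin{proposition}\label{prop:core}
Fix $0\le\beta<\theta$ and $C\ge1$. For every large $N$, there are a pool with polynomially many atoms in polylogarithmically many layers, and a polynomially bounded $n_0$, with the following property. Let $\mu$ be a rational measure on bases of layered formulae, and let
\[
\mu(K)\le J(K)\le C|K|^\beta\mu(K).
\]
If a circuit of size $s$ computes $J$ on bases with at most $n_0$ formulae, then a circuit of size $(sN)^{O(1)}$ decides the satisfiability of instances.
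\end{proposition}

We start with a standard use of the minimax theorem \citep[see][]{LY94}.

\begin{lemma}\label{lem:minimax}
Suppose that, for every distribution $\DS$ on satisfiable instances and every distribution $\DU$ on unsatisfiable instances, some circuit of size at most $s'$ has acceptance probabilities under $\DS$ and $\DU$ that differ by more than $\eta$. Then satisfiability is decided by a circuit of size $(s'N/\eta)^{O(1)}$.
\end{lemma}

\begin{proof}
One player picks a satisfiable $\psi$ and an unsatisfiable $\psi'$. The other picks a circuit $D$ of size at most $s'$, or the negation of one, and receives $D(\psi)-D(\psi')$. By the minimax theorem, some distribution on circuits has $\mathbb E D(\psi)-\mathbb E D(\psi')\ge\eta$ for all such pairs. So one threshold separates the two kinds of expectation with margin $\eta/2$. By Hoeffding's inequality, some sample of $O(N^3/\eta^2)$ circuits estimates all $2^{O(N^3)}$ expectations within $\eta/4$. Compare the sample mean with the threshold.
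\end{proof}

Below we fix an inverse polynomial $\eta$. Let $s'=(sN)^{O(1)}$ be large enough to write down any of our bases from one of its instances, evaluate $J$, and compare the result with a fixed number. We \emph{assume} that there are distributions $\DS$ and $\DU$ that no circuit of size at most $s'$ distinguishes with advantage more than $\eta$. By Lemma~\ref{lem:minimax}, it suffices to reach a contradiction. The assumption is used only through the following hybrid step \citep{GM84}.

\medskip\noindent\textbf{Switching rule.} \emph{Let a random base $K$ be built from an instance $\xi$ and other random choices independent of $\xi$, using the code of $\xi$ but no model of $\xi$. Changing the distribution of $\xi$ between $\DS$ and $\DU$ changes $\Pr[J(K)\ge V]$ and $\Pr[J(K)>V]$ by at most $\eta$, for every $V$.}

\medskip\noindent Indeed, once the other choices are fixed, either event is decided by a circuit of size at most $s'$ with input $\xi$.

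\subsection{A Circuit that Hides Small Sets}

For a binary string $u$ indexed by $\Lambda\subseteq\{1,\dots,N\}$, let $[u]=\{(i,u_i):i\in\Lambda\}$ be its set of \emph{rails}. Pushing negations to the inputs turns a circuit for a function $f$ into a monotone circuit $f^+$ on sets of rails, with $f^+([u])=f(u)$. The size at most doubles and the depth does not grow.

For an instance $\psi$, we define $\psi^+$ by replacing each literal by its rail and adding the conjuncts $(i,0)\vee(i,1)$ for all $i$. On a set that contains at most one rail for each $i$, the circuit $\psi^+$ is true iff the set is $[t]$ for a model $t$ of $\psi$. We regard $\psi^+$ as one fixed circuit of logarithmic depth, in which the code of $\psi$ sets some constants. Put $a=4N^2$.

The next lemma combines dispersers, used for inapproximability by \citet{U99}, with a conjunction over hash functions, used for monotone circuits by \citet{M13}.

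\begin{lemma}\label{lem:circuit}
Let $x\ge2$ be a polynomially bounded power of two. There are nonempty sets $T_x(t)\subseteq\ZZ_x$ of size at most $a$, for $t\in\{0,1\}^N$, and monotone circuits $G_\psi$ of polynomial size and polylogarithmic depth, such that for all $X\subseteq\ZZ_x$ and all sets $Z$ of rails,
\[
G_\psi(X,Z)=1\iff |X|>x/2,\ \text{ or }\ T_x(t)\subseteq X\text{ and }[t]\subseteq Z\text{ for some model $t$ of }\psi.
\]
The instance $\psi$ only sets constants in the circuit.
\end{lemma}

\begin{proof}
Call $X$ \emph{small} if $|X|\le x/2$. Through binary coordinates, identify the field of order $x^{2N}$ with $\ZZ_x^{2N}$ and embed $\{0,1\}^N$ in it. Take a random polynomial of degree less than $x$ over this field. Let $h(u)\subseteq\ZZ_x$ be the set of the $2N$ coordinates of its value at $u$. Values at $x$ distinct points are independent and uniform. So the probability that some small $X$ contains $h(u)$ for $x$ distinct strings $u$ is at most $2^x\,2^{Nx}\,2^{-2Nx}<1$. Fix a polynomial for which this does not happen. It can be evaluated in polynomial size and polylogarithmic depth by repeated squaring.

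Let $\Lambda$ range over the $2N-1$ dyadic intervals of $\{1,\dots,N\}$. A string $u\in\{0,1\}^\Lambda$ is padded with zeros when we apply $h$ to it or read it as an integer. Define $T_x(u)$ as the union of the sets $h(u|_{\Lambda'})$ over the dyadic $\Lambda'\subseteq\Lambda$. Then $|T_x(u)|\le a$. Given $(X,Z)$, call $u$ \emph{alive} if $T_x(u)\subseteq X$ and $[u]\subseteq Z$. A string of length at least two is alive iff both its halves are alive and $h(u)\subseteq X$.

For a prime $p$, we compute monotonically sets of rails $Y_{\Lambda,v}$, for $v\in\ZZ_p$. If $|\Lambda|=1$, then $Y_{\Lambda,v}$ is the union of $[u]$ over the alive $u\equiv v\pmod p$. Otherwise, let $\Lambda_0,\Lambda_1$ be the halves of $\Lambda$. Then $Y_{\Lambda,v}$ is the union of those sets $Y=Y_{\Lambda_0,v_0}\cup Y_{\Lambda_1,v_1}$, with $v_0,v_1\in\ZZ_p$, that pass the monotone test
\[
\bigwedge_{i\in\Lambda}\big((i,0)\in Y\vee(i,1)\in Y\big)\ \wedge\ (u\equiv v)^+(Y)\ \wedge\ \bigwedge_{g\in\ZZ_x}\big((g\notin h(u))^+(Y)\vee g\in X\big).
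\]
Let $G^p=\bigvee_v\psi^+(Y_{\{1,\dots,N\},v})$.

By induction and monotonicity, $[u]\subseteq Y_{\Lambda,\,u\bmod p}$ for every alive $u$ and every $p$. So $G^p=1$ whenever some model is alive.

Call $p$ \emph{good} if, for each $\Lambda$, the alive strings on $\Lambda$ are distinct modulo $p$. For a good $p$, induction shows that $Y_{\Lambda,v}=[u]$ if there is an alive $u\equiv v$, and that $Y_{\Lambda,v}=\emptyset$ otherwise. Indeed, the first conjunct rejects a set $Y$ with an empty half, and every other $Y$ is $[u]$ for a string $u$ with alive halves, on which the test is exact. So for a good $p$, we have $G^p=1$ only if some model is alive.

If $X$ is small, each interval carries fewer than $x$ alive strings. The difference of two of them has at most $N$ prime factors. Hence one of the first $2N^2x^2$ primes is good. Let $G_\psi=(|X|>x/2)\vee\bigwedge_pG^p$, where $p$ ranges over these primes and the threshold is computed by a sorting network of polylogarithmic depth. There are $O(\log N)$ levels of intervals, each of polynomial size and polylogarithmic depth.
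\end{proof}

Set all rails to true in $G_\psi$ and take the dual circuit $G^*_\psi$. It is monotone, and
\begin{equation}\label{eq:dual}
G^*_\psi(X)=1\iff |X|\ge x/2\ \text{ and $X$ meets $T_x(t)$ for every model $t$ of }\psi.
\end{equation}

We write monotone circuits as Horn clauses, with one atom per gate. A gate $w=u\wedge v$ gives $u\wedge v\to w$. A gate $w=u\vee v$ gives $u\to w$ and $v\to w$. A constant $1$ gives a unit clause, and a constant $0$ gives no clause.

\subsection{Light and Heavy Pieces}

\begin{definition}[Panel, site]
A panel is a family $(P_g,y_g)$ of pairwise disjoint nonempty Horn bases $P_g$ and atoms $y_g$ such that $P=\bigcup_gP_g$ is consistent and, for all $S\subseteq P$,
\[
S\text{ derives }y_g\iff P_g\subseteq S.
\]
Its cost is $\max_g|P_g|$. A site of width $x$ is a panel indexed by $\ZZ_x$, together with a reserved list of atoms that do not occur in it. Sites are independent if their panels together form one panel, and their reserved lists are disjoint from each other and from the atoms of that panel.
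\end{definition}

That is, each $P_g$ acts as a single switch, which is on when all its formulae are present. Given a site of width $x$ and instances $\psi$ and $\chi_g$ ($g\in\ZZ_x$), we form the following formulae. All new atoms are taken from the reserved list in a fixed way.
\begin{itemize}
\item The \emph{literal formula} $l_{g,i,b}$ is $w_{g,i,b}\wedge\neg w_{g,i,1-b}$, for $1\le i\le N$ and $b\in\{0,1\}$.
\item The \emph{key} $k_g$ is the conjunction of three parts. The first is the clauses of a circuit $y'_g=y_g\wedge\chi_g^+\big((w_{g,i,b})_{i,b}\big)$, which occur only in $k_g$. The second is the clauses of a circuit $o=G^*_\psi\big((y'_{g'})_{g'\in\ZZ_x}\big)$, which are the same in all $x$ keys. The third is the clause $\neg o$.
\end{itemize}

\begin{definition}[Piece]
Draw the $\chi_g$ independently from $\DS$, and let $t_g$ be the first model of $\chi_g$. Put
\[
P'_g=P_g\cup\{k_g\}\cup\{l_{g,i,b}:(i,b)\in[t_g]\},\qquad A=\bigcup_gP'_g.
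\]
The random base $A$ is a piece, and $A\setminus\bigcup_gP_g$ is its cap. The piece is light if $\psi$ is drawn from $\DS$, and heavy if $\psi$ is drawn from $\DU$, independently of the $\chi_g$.
\end{definition}

The cap depends on the site only through the atoms $y_g$ and the reserved list. No model of $\psi$ is needed to write down a piece.

\begin{lemma}\label{lem:piece}
Let $A_j$ be pieces with instances $\psi_j$ on independent sites. For $S\subseteq\bigcup_jA_j$, let $X_j(S)=\{g:P'_{j,g}\subseteq S\}$. Then $S$ derives $y'_{j,g}$ iff $g\in X_j(S)$, and $S$ is inconsistent iff $G^*_{\psi_j}(X_j(S))=1$ for some $j$. Hence every piece is inconsistent, and every MUS of $\bigcup_jA_j$ lies in one piece.
\end{lemma}

\begin{proof}
The caps have only reserved atoms as heads, so they do not affect derivations in the panel. Deriving $y'_{j,g}$ requires its key, the atom $y_{j,g}$ and all $N$ available rails, and these suffice. The negative clauses of the panel and of the literal formulae are never violated. So $S$ is inconsistent iff it derives the output atom of some cap, and this requires $G^*_{\psi_j}(X_j(S))=1$. Conversely, if this holds then $X_j(S)\ne\emptyset$, so $S$ contains a key of $A_j$ and derives its output. The last sentence follows, since $G^*_\psi(\ZZ_x)=1$ and $X_j(S)=X_j(S\cap A_j)$.
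\end{proof}

Let $B$ be a number, fixed below, that exceeds the cost of every site we use by at least $4N+2$. Put $\rho(z)=C(zB)^\beta$. Thus $J\le\rho(z)\mu$ on bases with at most $zB$ formulae.

\begin{lemma}\label{lem:small}
Let $A$ be a piece on a site of width $x$.
\begin{itemize}
\item[(a)] If $A$ is light, then $\Pr[\mu(A)>aN\rho(x)]\le a\eta$.
\item[(b)] If $A$ is heavy, then $\Pr[\mu(A)>aN\rho(x)^2]\le(a+1)\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a satisfiable $\psi$ with a model $t$, and let $H=T_x(t)$. Let $\widehat A$ be $A$ together with all $2N$ literal formulae of each $g\in H$. It has at most $xB$ formulae. It is built without models of the $\chi_g$ with $g\in H$, so it also makes sense when these instances are drawn from $\DU$.

In that case, let $S\subseteq\widehat A$ contain no pair $\{l_{g,i,0},l_{g,i,1}\}$. Then $S$ derives no $y'_g$ with $g\in H$. By \eqref{eq:dual}, it does not derive $o$, and so it is consistent. The MUSes of $\widehat A$ are therefore exactly the $|H|N$ disjoint pairs. Lemma~\ref{lem:add} gives $\mu(\widehat A)\le aN$, and hence $J(\widehat A)\le aN\rho(x)$.

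Now switch these at most $a$ instances back to $\DS$, one at a time. We get $\Pr[J(\widehat A)>aN\rho(x)]\le a\eta$. Finally, $\mu(A)\le\mu(\widehat A)\le J(\widehat A)$ by Monotony.

(b) By (a), a light piece has $\Pr[J(A)>aN\rho(x)^2]\le a\eta$. Switch $\psi$ and use $\mu\le J$.
\end{proof}

\subsection{Amplification through Independent Decomposability}

We now fix the parameters. Define
\[
r_0=0,\qquad r_\ell=1-2\beta+r_{\ell-1}^2.
\]
As long as $r_{\ell-1}\le\beta$, we have
\[
r_\ell-r_{\ell-1}\ge1-2\beta-\beta(1-\beta)=\beta^2-3\beta+1>0.
\]
This is where $\beta<\theta$ is used. Hence there is a first index $L\ge1$ with $r_L>\beta$, and $r_0<r_1<\dots<r_L$.

Put $e_L=1$ and $e_{\ell-1}=r_{\ell-1}e_\ell$, so that $0=e_0<e_1<\dots<e_L$. For a large constant $\omega$, let $x_\ell$ be the least power of two that is at least $2N^{\omega e_\ell}$. Then $x_{\ell-1}=\Theta(x_\ell^{\,r_{\ell-1}})$. Define costs by
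\[
\kappa_L=1,\qquad \kappa_{\ell-1}=a(\kappa_\ell+N+1)+N,\qquad B=\kappa_0+4N+2.
\]
Finally, let $p_\ell=(8a)^{-\ell}$, $\eta=p_L/(4ax_L)$, $n_0=x_L^2B$, $V_0=1$, and for $1\le\ell\le L$,
\[
m_\ell=\Big\lfloor\frac{x_\ell}{4a^2}\Big\rfloor,\qquad
V_\ell=\frac{p_{\ell-1}\,m_\ell\,V_{\ell-1}}{8a\,\rho(x_{\ell-1}x_\ell)}.
\]

The numbers $a$, $B$ and $1/p_\ell$ are at most $N^{O(1)}$, with exponents independent of $\omega$. Up to factors of this kind, $V_\ell$ equals $x_\ell^{\beta+r_\ell}$. This follows by induction from
\[
1+r_{\ell-1}(\beta+r_{\ell-1})-\beta(1+r_{\ell-1})=\beta+r_\ell.
\]
Since $r_{\ell-1}<1$, $r_\ell>r_{\ell-1}$ and $r_L>\beta$, we can fix $\omega$ so that, for all large $N$ and $1\le\ell\le L$,
\begin{equation}\label{eq:param}
m_\ell\ge2x_{\ell-1},\qquad V_\ell\ge x_{\ell-1}N\rho(x_\ell),\qquad V_L>aN\rho(x_L)^2.
\end{equation}

The pool consists of \emph{stages} $0,1,\dots,2L+1$ of consecutive layers. Each stage has room for $x_L^2$ disjoint copies of the atoms of any cap or any circuit $G_\psi$ of width at most $x_L$. Polylogarithmically many layers and polynomially many atoms suffice. A site has \emph{level} $\ell$ if it has width $x_\ell$ and cost at most $\kappa_\ell$, its panel is layered and uses only stages up to $2(L-\ell)$, and its reserved list lies in stage $2(L-\ell)+1$, placed so that the cap is layered.

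\begin{definition}
A site of level $\ell$ is strong if a heavy piece $A$ on it satisfies $\Pr[\mu(A)\ge V_\ell]\ge p_\ell$.
\end{definition}

Since $\mu$ may depend on syntax, we cannot expect all sites to behave alike. The next lemma shows that few of them fail to be strong. Put $x_{-1}=1$.

\begin{lemma}\label{lem:strong}
For $0\le\ell\le L$, among any $x_{\ell-1}$ independent sites of level $\ell$, at least one is strong.
\end{lemma}

\begin{proof}
Every piece contains a MUS and so has value at least $1$. This settles $\ell=0$. Let $\ell\ge1$, and write $x=x_\ell$, $c=x_{\ell-1}$, $m=m_\ell$ and $p=p_{\ell-1}$. Index the given sites by $j\in\ZZ_c$. We build a random base $W$ from three kinds of formulae.
\begin{itemize}
\item For each $j$, a piece $A_j$ on site $j$, with instance $\psi_j$.
\item For each $\sigma\in\ZZ_x$ and $j\in\ZZ_c$, the $2N$ \emph{readers} $R_{\sigma,j,i,b}$. Take a copy of $G_\varphi$ of width $x$ whose input $g$ is the atom $y'_{j,g+\sigma}$, whose rails are new atoms $v_{\sigma,j,i,b}$, and whose output is $z_{\sigma,j}$. The reader $R_{\sigma,j,i,b}$ is the conjunction of $v_{\sigma,j,i,b}$ and the clauses of this copy. The instance $\varphi$ is common to all readers.
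\item For each $\sigma\in\ZZ_x$, a cap $D_\sigma$ of width $c$ on the atoms $(z_{\sigma,j})_{j\in\ZZ_c}$. All these caps use the same instance $\psi'$ in their circuit $G^*$. Their instances $\chi$ are drawn independently from $\DS$.
\end{itemize}
The readers use stage $2(L-\ell)+2$, and the caps $D_\sigma$ use disjoint lists in the next stage. So they do not affect the derivation of any atom of the $A_j$. Also $|W|\le cx(\kappa_\ell+4N+2)\le cxB$. No model of $\varphi$, $\psi'$ or any $\psi_j$ is used. We compare two ways of drawing these instances.

\medskip\noindent\emph{First experiment.} Draw $\varphi$ from $\DS$, and draw $\psi'$ and all $\psi_j$ from $\DU$, independently. Condition on $\varphi$ and the pieces $A_j$, and let $t$ be a model of $\varphi$. Each translate of $T_x(t)$ meets at most $a^2$ of the $x$ translates. So we can greedily choose a set $\Sigma\subseteq\ZZ_x$ of $m$ shifts for which the sets $T_x(t)+\sigma$ are pairwise disjoint. Their union has at most $ma<x/2$ elements. For $\sigma\in\Sigma$ and $j\in\ZZ_c$, put
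\[
E_{\sigma,j}=\{R_{\sigma,j,i,b}:(i,b)\in[t]\}\ \cup\bigcup_{g\in T_x(t)+\sigma}P'_{j,g}.
\]

We claim that the pairs $(E_{\sigma,j},z_{\sigma,j})$ form a panel. The sets $E_{\sigma,j}$ are disjoint and have size at most $\kappa_{\ell-1}$. Every subset $S$ of their union has $|X_j(S)|<x/2$ for all $j$, and readers have no negative clauses. So $S$ is consistent, by Lemma~\ref{lem:piece} and \eqref{eq:dual}. Moreover, only the rails of $t$ are available. By Lemma~\ref{lem:circuit}, $S$ derives $z_{\sigma,j}$ iff it contains all $N$ readers of $E_{\sigma,j}$ and $T_x(t)+\sigma\subseteq X_j(S)$. This means $E_{\sigma,j}\subseteq S$, which proves the claim.

We thus have $m$ independent sites of level $\ell-1$, one for each $\sigma\in\Sigma$. The base $A'_\sigma=D_\sigma\cup\bigcup_jE_{\sigma,j}\subseteq W$ is a heavy piece on site $\sigma$. By induction, fewer than $x_{\ell-2}\le m/2$ of these sites are not strong. So the number of $\sigma\in\Sigma$ with $\mu(A'_\sigma)\ge V_{\ell-1}$ has expectation at least $pm/2$. As it never exceeds $m$, it is at least $pm/4$ with probability at least $p/4$. Monotony and Lemmas~\ref{lem:add} and~\ref{lem:piece} give $\mu(W)\ge\sum_{\sigma\in\Sigma}\mu(A'_\sigma)$. Since $pmV_{\ell-1}/4=2a\rho(cx)V_\ell$, we obtain
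\begin{equation}\label{eq:first}
\Pr[J(W)\ge2a\rho(cx)V_\ell]\ge p/4.
\end{equation}

\medskip\noindent\emph{Second experiment.} Switch $\varphi$ to $\DU$ and $\psi'$ to $\DS$. Then condition on $\psi'$, let $t'$ be its first model, and put $Q=T_c(t')\subseteq\ZZ_c$. Switch each $\psi_j$ with $j\notin Q$ to $\DS$. Now $A_j$ is heavy for $j\in Q$ and light for $j\notin Q$. We have made at most $c+2$ switches, so \eqref{eq:first} gives, after averaging over $\psi'$,
\begin{equation}\label{eq:second}
\Pr[\mu(W)\ge2aV_\ell]\ge p/4-(c+2)\eta.
\end{equation}

In this experiment, the readers and the caps $D_\sigma$ are free. To see this, suppose that $S\subseteq W$ derives the output of some $D_\sigma$. By \eqref{eq:dual}, it derives $z_{\sigma,j}$ for some $j\in Q$. Since $\varphi$ is unsatisfiable, $|X_j(S)|>x/2$. Since $\psi_j$ is unsatisfiable too, $G^*_{\psi_j}(X_j(S))=1$, so $S\cap A_j$ is already inconsistent. Together with Lemma~\ref{lem:piece}, this shows that every MUS of $W$ lies in some $A_j$. Hence
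\[
\mu(W)=\sum_j\mu(A_j).
\]

By Lemma~\ref{lem:small}(a) and \eqref{eq:param}, the light pieces contribute at most $caN\rho(x)\le aV_\ell$ to this sum, except with probability $ca\eta$. Also $(c+2+ca)\eta\le p_L\le p/8$. As $|Q|\le a$, it follows from \eqref{eq:second} that, with probability at least $p/8$, some $j\in Q$ has $\mu(A_j)\ge V_\ell$. Fix a value of $\psi'$ for which the conditional probability is at least $p/8$. Then one $j\in Q$ has $\Pr[\mu(A_j)\ge V_\ell]\ge p/(8a)=p_\ell$. Under this conditioning, $A_j$ is a heavy piece on site $j$. So that site is strong.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core} and Theorem~\ref{thm:horn}]
Take $x_{L-1}$ independent sites of level $L$ in which every $P_g$ consists of the single formula $y_g$, with distinct atoms from stage $0$. By Lemma~\ref{lem:strong}, a heavy piece on one of them has value at least $V_L$ with probability at least $p_L$. But $V_L>aN\rho(x_L)^2$ and $p_L>(a+1)\eta$, which contradicts Lemma~\ref{lem:small}(b). So the distributions $\DS$ and $\DU$ do not exist, and Lemma~\ref{lem:minimax} proves the proposition.

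For the theorem, restrict the measure and its approximation to layered bases. Then $s$ is polynomial, so 3-SAT has circuits of polynomial size.
\end{proof}

In contrast with Proposition~\ref{prop:single}, two clauses per formula already suffice for hardness.

\begin{corollary}
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no rational measure on bases whose formulae are conjunctions of two Horn clauses can be approximated within a constant in polynomial time.
\end{corollary}

\begin{proof}
Replace each Horn formula $\alpha=c_1\wedge\dots\wedge c_k$ by the block of $k$ formulae
\[
(q_{\alpha,i-1}\to q_{\alpha,i})\wedge(\neg q_{\alpha,k}\vee c_i),\qquad1\le i\le k.
\]
The atoms $q_{\alpha,i}$ are private to $\alpha$, and the first implication is read as the unit clause $q_{\alpha,1}$. A complete block forces $\alpha$. An incomplete block can be satisfied through its private atoms alone, with $q_{\alpha,k}$ false. So the new MUSes are exactly the unions of the blocks of the old ones. Composing a rational measure with this replacement therefore gives a rational measure on Horn bases. Apply Theorem~\ref{thm:horn} with $\beta=0$.
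\end{proof}

\section{A Dichotomy for Constraint Languages}\label{sec:dich}

Let $\Gamma$ be a finite set of relations over a finite domain $\Delta$. A \emph{$\Gamma$-constraint} applies a relation of $\Gamma$ to a tuple of variables, and a \emph{$\Gamma$-formula} is a conjunction of $\Gamma$-constraints. MUSes and rational measures are defined for $\Gamma$-bases as before.

\begin{definition}[Bounded conflicts]
$\Gamma$ has bounded conflicts if there is a bound on the size of the minimal unsatisfiable sets of $\Gamma$-constraints.
\end{definition}

This property is known as \emph{finite duality}. We use the following characterization, in which two variables are adjacent if they occur in a common constraint.

\begin{lemma}[{\citealp[Lemma 2.4]{LLT07}}]\label{lem:llt}
$\Gamma$ has bounded conflicts iff the minimal unsatisfiable sets of $\Gamma$-constraints have bounded diameter.
\end{lemma}

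\begin{example}
The language $\{p\vee q,\ \neg p\}$ has bounded conflicts. The languages $\{p,\ \neg p,\ p\to q\}$ and $\{p\oplus q\}$ do not, because of long chains and long odd cycles respectively.
\end{example}

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a finite constraint language over a finite domain.
\begin{itemize}
\item[(a)] If $\Gamma$ has bounded conflicts, the rational measure $I_{MI}$ is computable in polynomial time on $\Gamma$-bases.
\item[(b)] Otherwise, for $0\le\beta<\theta$, no rational measure on $\Gamma$-bases can be approximated within $O(n^\beta)$ in quasi-polynomial time, unless NP has circuits of quasi-polynomial size.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $k$ be the bound. A base is inconsistent iff some set of at most $k$ of its constraints is. So consistency is tractable and every MUS has at most $k$ formulae. The MUSes can then be listed by exhaustive search.

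(b) We translate layered formulae into $\Gamma$-formulae. The gadget comes from the links of \citet{LLT07}; see also the L-hardness result of \citet{LT09}.

Take the pool of Proposition~\ref{prop:core}, and treat the presence of each layered clause as a Boolean input. Forward chaining, layer by layer, decides inconsistency by a monotone circuit of polylogarithmic depth. Unfold it into a monotone formula of quasi-polynomial size and eliminate the constants. Read $\wedge$ as series composition and $\vee$ as parallel composition. We get an undirected network with two terminals, whose edges are labelled by layered clauses. A set of clauses is inconsistent iff the edges that it labels connect the terminals.

Give each node $u$ the variables $\xi_{u,d,d'}$, for $d,d'\in\Delta$. At the first terminal, identify the variables with the same $d$. At the second, identify those with the same $d'$. Give each edge $\{u,u'\}$ all the constraints
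\[
R(\xi_{u_1,d_1,d'_1},\dots,\xi_{u_k,d_k,d'_k}),
\]
where $R\in\Gamma$ has arity $k$, the tuples $(d_i)_i$ and $(d'_i)_i$ belong to $R$, and $u_1,\dots,u_k\in\{u,u'\}$. We claim that the constraints of a set of edges are unsatisfiable iff the edges connect the terminals.

If they do not, set $\xi_{u,d,d'}=d$ on the component of the first terminal, and $\xi_{u,d,d'}=d'$ elsewhere. This satisfies all the constraints.

Conversely, suppose that the constraints of a path of length $q$ between the terminals have a solution. Its values at the successive nodes are maps $f_0,\dots,f_q:\Delta^2\to\Delta$. The map $f_0$ depends only on its first argument, and $f_q$ only on its second. By Lemma~\ref{lem:llt}, some minimal unsatisfiable set $M$ of constraints has variables $v,v'$ at distance at least $q+2$. Let $\pi$ satisfy the constraints of $M$ that avoid $v'$, and let $\pi'$ satisfy those that avoid $v$. Assign to each variable $w$ the value
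\[
f_{i(w)}(\pi(w),\pi'(w)),\qquad i(w)=\min\{q,\max\{0,\mathrm{dist}(v,w)-1\}\}.
\]
A constraint that avoids both $v$ and $v'$ is satisfied by $\pi$ and $\pi'$, and $i$ takes at most two consecutive values on its variables. So the constraints of the corresponding edge show that the new assignment satisfies it. On a constraint containing $v$, we have $i=0$, so the new values are $f_0(\pi(w),\pi(w))$. As $\pi$ satisfies this constraint, the same argument applies. The case of $v'$ is symmetric. Thus $M$ is satisfiable, a contradiction. This proves the claim.

Translate a layered clause into the constraints of all the edges that it labels, together with one satisfiable constraint on private variables. Such a constraint exists, since a language of empty relations has bounded conflicts. Translate a layered formula clause by clause. This translation is injective on formulae, and a base is consistent iff its translation is. So it preserves MUSes and the number of formulae.

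A rational measure on $\Gamma$-bases therefore pulls back to a rational measure $\mu$ on layered bases. An approximation in quasi-polynomial time pulls back to a function $J$ with the same ratio and with circuits of quasi-polynomial size. Proposition~\ref{prop:core} completes the proof.
\end{proof}

That is, under the stated assumption, a tractable rational measure exists only for languages where all MUSes can be listed by exhaustive search.

\section{A New Measure Based on Connected Sub-bases}\label{sec:new}

We now show that $\theta$ cannot be increased in Theorem~\ref{thm:dich}. Call a base \emph{connected} if it is inconsistent, has no free formula, and has a connected MUS-graph. The parts of a MUS-decomposition are connected.

\begin{definition}
Let the maxima below range over all families of pairwise disjoint connected sub-bases $C_1,\dots,C_r$ of $K$, the empty family included. We define
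\[
I_\theta(K)=\max\sum_{i=1}^r\big(\tau(C_i)\gamma(C_i)\big)^\theta,\qquad
I_\gamma(K)=\max\sum_{i=1}^r\sqrt{\gamma(C_i)}.
\]
\end{definition}

\begin{proposition}
$I_\theta$ and $I_\gamma$ are rational on every fragment.
\end{proposition}

\begin{proof}
\emph{Consistency and Monotony} are clear from the definition.

\emph{Free Formula Independence}: a connected sub-base of $K$ contains no free formula of $K$.

\emph{MinInc}: the only connected sub-base of a MUS $M$ is $M$ itself, and $\tau(M)=\gamma(M)=1$.

\emph{Independent Decomposability}: under its hypothesis, two intersecting MUSes belong to the same $K_i$. So every connected sub-base of $\bigcup_iK_i$ lies in exactly one of the disjoint sets $\unfree(K_i)$, and the maximum splits into a sum.
\end{proof}

\section{Approximation of $I_\theta(K)$}\label{sec:comp}

The algorithm combines the conflicts revealed by one repair with a linear program.

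\subsection{Classes of a Minimal Hitting Set}

Let $K$ be inconsistent, and let $H$ be a minimal hitting set. For each $h\in H$, choose a MUS $M_h\subseteq(K\setminus H)\cup\{h\}$. Then $M_h\cap H=\{h\}$. Join $h$ and $h'$ when $M_h$ meets $M_{h'}$. We call the connected components $H_1,H_2,\dots$ of this graph the \emph{classes}. All of this takes polynomially many consistency tests. For an integer $x\ge1$, let $K_x$ be $K$ with all classes of size less than $x$ deleted.

\begin{lemma}\label{lem:classes}
We have $I_\theta(K)\ge\sum_j|H_j|^\theta$ and $I_\gamma(K)\ge\sqrt{|H|}$. Moreover, $I_\theta(K)\ge(x\,\tau(K_x))^\theta$ for every $x$.
\end{lemma}

\begin{proof}
The sets $C_j=\bigcup_{h\in H_j}M_h$ are pairwise disjoint. Each is connected, because every MUS inside it meets one of its sets $M_h$. Also $H_j$ is a minimal hitting set of $C_j$, so $\gamma(C_j)\ge|H_j|$. This gives the first two bounds.

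Consider the parts $C$ of the MUS-decomposition of $K$ that contain a class of size at least $x$. For each of them, $H\cap C$ is a minimal hitting set of $C$, so $\gamma(C)\ge x$. Every MUS of $K_x$ meets a class of size at least $x$, and so lies in one of these parts. Hence $\sum_C\tau(C)\ge\tau(K_x)$, and
\[
I_\theta(K)\ge\sum_C(x\,\tau(C))^\theta\ge(x\,\tau(K_x))^\theta.\qedhere
\]
\end{proof}

This already gives a weaker exponent for all tractable fragments, including Horn bases.

\begin{proposition}\label{prop:sqrt}
On every fragment with a polynomial-time consistency test, $I_\gamma$ can be approximated within $O(\sqrt n)$ in polynomial time.
\end{proposition}

\begin{proof}
A family of disjoint inconsistent sub-bases has at most $|H|$ members. So Lemma~\ref{lem:classes} and the Cauchy--Schwarz inequality give $\sqrt{|H|}\le I_\gamma(K)\le\sqrt{|H|\,n}$.
\end{proof}

\subsection{A Linear Program between Packing and Covering}

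The next lemma is a packing form of the relaxation that \citet{FHW21} associate with a monotone formula. The idea goes back to \citet{H12} and \citet{GJW18}.

\begin{lemma}\label{lem:lp}
Given a Krom base $K$, one can compute in quasi-polynomial time a number $\lambda(K)$ with $\nu(K)\le\lambda(K)\le\tau(K)$.
\end{lemma}

\begin{proof}
If $K$ is consistent, let $\lambda(K)=0$. Otherwise, recall that $S\subseteq K$ is inconsistent iff two complementary literals reach each other in its implication graph \citep{APT79}. The presence of an arc is a disjunction of inputs ``$\alpha\in S$''. By repeated squaring, we can therefore build a monotone formula $F$ of quasi-polynomial size, without constants, that is true exactly on the inconsistent subsets of $K$.

For a vector $c\in\mathbb R_{\ge0}^K$, define, with $c'$ and $c''$ nonnegative,
\begin{gather*}
\lambda_\alpha(c)=c_\alpha,\qquad \lambda_{F'\wedge F''}(c)=\min\{\lambda_{F'}(c),\lambda_{F''}(c)\},\\
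\lambda_{F'\vee F''}(c)=\max_{c'+c''=c}\big(\lambda_{F'}(c')+\lambda_{F''}(c'')\big).
\end{gather*}
Each of the following properties holds at the leaves and is preserved by both rules:
\begin{itemize}
\item $\lambda_F(c+c')\ge\lambda_F(c)+\lambda_F(c')$ and $\lambda_F(c)\ge0$;
\item if $F(S)=1$, then $\lambda_F(\mathbf 1_S)\ge1$;
\item if $F(K\setminus S)=0$, then $\lambda_F(c)\le\sum_{\alpha\in S}c_\alpha$.
\end{itemize}
Put $\lambda(K)=\lambda_F(\mathbf 1_K)$. The first two properties give $\lambda\ge\nu$, and the third gives $\lambda\le\tau$. The recursion is a linear program with one vector $c$ and one value per node of $F$, so it can be solved in quasi-polynomial time.
\end{proof}

\subsection{The Approximation Ratio}

\begin{theorem}\label{thm:upper}
On Krom bases, $I_\theta$ can be approximated within $O\big(n^\theta(\log 2n)^{1-\theta}\big)$ in quasi-polynomial time.
\end{theorem}

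\begin{proof}
Output $0$ if $K$ is consistent. Otherwise, compute
\[
\Phi=\max\Big\{\sum_j|H_j|^\theta,\ \max_{1\le x\le n}\big(x\,\lambda(K_x)\big)^\theta\Big\}.
\]
By Lemmas~\ref{lem:classes} and~\ref{lem:lp}, $\Phi\le I_\theta(K)$. For the other direction, let $C_1,\dots,C_r$ attain $I_\theta(K)$. Put $\tau_i=\tau(C_i)$, and order the family so that $\tau_1\ge\dots\ge\tau_r$.

Fix $i$. Each of $C_1,\dots,C_i$ contains at least $\tau_i$ elements of $H$, so $|H|\ge i\tau_i$. Let $x$ be the least integer such that the classes of size at most $x$ contain at least $i\tau_i/2$ elements in total. Each of these classes has $|H_j|^\theta\ge|H_j|x^{\theta-1}$, so
\begin{equation}\label{eq:one}
\Phi\ge(i\tau_i/2)\,x^{\theta-1}.
\end{equation}
By the choice of $x$, passing from $K$ to $K_x$ deletes fewer than $i\tau_i/2$ formulae. So more than half of $C_1,\dots,C_i$ remain inconsistent. Hence $\lambda(K_x)\ge\nu(K_x)\ge i/2$, and
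\begin{equation}\label{eq:two}
\Phi\ge(xi/2)^\theta.
\end{equation}
Multiply the $\theta$-th power of \eqref{eq:one} by the $(1-\theta)$-th power of \eqref{eq:two}. The powers of $x$ cancel. Since $2\theta-\theta^2=1-\theta$, we get
\[
\Phi\ge(i/2)^{1-\theta}\,\tau_i^\theta.
\]
H\"older's inequality and $\sum_i\gamma(C_i)\le n$ now give
\[
I_\theta(K)=\sum_i\tau_i^\theta\gamma(C_i)^\theta\le\Phi\sum_i(2/i)^{1-\theta}\gamma(C_i)^\theta\le\Phi\,(2+2\ln n)^{1-\theta}\,n^\theta.
\]
The algorithm outputs the right-hand side, rounded up to within a factor of two.
\end{proof}

The language of Krom clauses does not have bounded conflicts. Theorems~\ref{thm:dich} and~\ref{thm:upper} therefore combine as follows.

\begin{corollary}
Assume that NP has no circuits of quasi-polynomial size. Consider the exponents $\beta$ for which some rational measure on Krom bases can be approximated within $O(n^\beta)$ in quasi-polynomial time. Their infimum is exactly $(3-\sqrt5)/2$.
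\end{corollary}

\section{Conclusion}\label{sec:concl}

We have examined the cost of the five postulates themselves, for bases whose formulae are conjunctions. Under circuit lower bounds for NP, no choice of measure avoids intractability on Horn bases, or on any finite constraint language with unbounded conflicts. For Krom bases and quasi-polynomial time, the lower and upper bounds on the approximation exponent meet at $\theta$.

Three questions remain open. For Horn bases, Theorem~\ref{thm:horn} and Proposition~\ref{prop:sqrt} only place the best polynomial-time exponent between $\theta$ and $1/2$. Our reductions use advice, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices for the lower bounds. Finally, Proposition~\ref{prop:single} shows that bases of single constraints call for a different classification.

\begin{thebibliography}{99}

\bibitem[Aspvall et~al.(1979)]{APT79}
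B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters} 8, 1979.

\bibitem[Fiorini et~al.(2021)]{FHW21}
S.~Fiorini, T.~Huynh, and S.~Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. \emph{Mathematical Programming} 190, 2021. arXiv:1711.01358.

\bibitem[Goldwasser and Micali(1984)]{GM84}
S.~Goldwasser and S.~Micali. Probabilistic encryption. \emph{Journal of Computer and System Sciences} 28, 1984.

\bibitem[G\"o\"os et~al.(2018)]{GJW18}
M.~G\"o\"os, R.~Jain, and T.~Watson. Extension complexity of independent set polytopes. \emph{SIAM Journal on Computing} 47, 2018.

\bibitem[Hrube\v{s}(2012)]{H12}
P.~Hrube\v{s}. On the nonnegative rank of distance matrices. \emph{Information Processing Letters} 112, 2012.

\bibitem[Hunter and Konieczny(2010)]{HK10}
A.~Hunter and S.~Konieczny. On the measure of conflicts: Shapley inconsistency values. \emph{Artificial Intelligence} 174, 2010.

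\bibitem[Jabbour et~al.(2014)]{JMRSS14}
S.~Jabbour, Y.~Ma, B.~Raddaoui, L.~Sa\"is, and Y.~Salhi. On the measure of the conflicts: A MUS-decomposition based framework. arXiv:1406.0155, 2014.

\bibitem[Larose et~al.(2007)]{LLT07}
B.~Larose, C.~Loten, and C.~Tardif. A characterisation of first-order constraint satisfaction problems. \emph{Logical Methods in Computer Science} 3, 2007. arXiv:0707.2562.

\bibitem[Larose and Tesson(2009)]{LT09}
B.~Larose and P.~Tesson. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theoretical Computer Science} 410, 2009.

\bibitem[Lipton and Young(1994)]{LY94}
R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem[Livshits et~al.(2021)]{LKTIKR21}
E.~Livshits, R.~Kochirgan, S.~Tsur, I.~F. Ilyas, B.~Kimelfeld, and S.~Roy. Properties of inconsistency measures for databases. In \emph{SIGMOD}, 2021. arXiv:1904.06492.

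\bibitem[Marx(2013)]{M13}
D.~Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{Journal of Computer and System Sciences} 79, 2013. arXiv:1711.03886.

\bibitem[Thimm and Wallner(2019)]{TW19}
M.~Thimm and J.~P. Wallner. On the complexity of inconsistency measurement. \emph{Artificial Intelligence} 275:411--456, 2019.

\bibitem[Umans(1999)]{U99}
C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

\end{thebibliography}

\end{document}
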